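# A Short Proof of Error Bounds for Random Features Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that replaces Gaussian Process (GP) regression with random features needs a confidence interval that accounts for the approximation. Kazemian and Dean proposed such an interval for control affine systems. We give a short proof in which one residual vector controls the errors of both the mean and the standard deviation. The original proposition is false with its printed constants, as we show by a counterexample. We prove it with corrected constants, under the same hypotheses and with the same probability. The argument also gives a bound in product form, which removes the quadratic term from the robust control constraint.

## 1 Introduction

Control Certificate Functions (CCFs) reduce safety and stability to an inequality on the control input [13]. When the dynamics are unknown, a GP confidence interval can enforce this inequality [1]. Kazemian and Dean [6] accelerate the approach with random Fourier features (RF) [10], and their Proposition 1 bounds the resulting error. Its proof treats the kernel matrix, the mean and the variance in turn, and then passes to the standard deviation by an invalid inequality. The analysis is extended to a second kernel in [7].

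The effect of kernel approximation on the mean was bounded in [2] and [12, Proposition 9]. Our mean estimate is theirs, adapted to the compound kernel. Perturbations of the variance are studied in [3, 8, 9], and [4] gives confidence bounds for deterministic features through an RKHS projection. The difficulty with the standard deviation is that $\sigma-\hat\sigma=(\sigma^2-\hat\sigma^2)/(\sigma+\hat\sigma)$, and the denominator can be small.

We work with the regression weights. The difference of the variances is a sum of two inner products, one with each weight vector. Each weight vector is bounded by a multiple of its own standard deviation, so the denominator cancels. What remains is the residual that already bounds the mean, and the variance needs no separate expansion. Our bound on the weights is a Cauchy–Schwarz refinement of a standard consequence of the worst-case error interpretation of GP variance [5, Section 3.4].

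## 2 Background and Problem Setting

We use the setting of [6]. Norms are Euclidean for vectors and spectral for matrices. Absolute values of vectors and matrices are taken entrywise.

### 2.1 Control Certificate Functions

Consider $\dot x=f(x)+g(x)u$ with $x\in\mathcal X\subset\mathbb R^d$ and $u$ in a bounded set $\mathcal U\subset\mathbb R^m$. Given a certificate $C$ and a comparison function $\alpha$, the controller must enforce $\dot C(x,u)+\alpha(C(x))\le0$. Write $s=(x,u)$ and $y=[1\ \ u^\top]^\top$. The unknown function $\dot C(s)=\nabla C(x)^\top(f(x)+g(x)u)$ is linear in $y$.

The data are points $s_1,\dots,s_n$ and measurements $z_i$ of $\dot C(s_i)$. Let $\sigma_n:=\|z\|/\sqrt n$, and let $U$ be the matrix with rows $u_i^\top$.

### 2.2 Gaussian Process Regression

Given shift invariant positive definite kernels $k_1,\dots,k_{m+1}$ with $k_j(x,x)=1$, the Affine Dot Product kernel [1] is

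$$k(s,s')=\sum_{j=1}^{m+1}y^j\,y'^j\,k_j(x,x').$$

Let $K=[k(s_i,s_l)]_{i,l}$ and $k_s=[k(s_i,s)]_i$. With regularizer $\lambda_n=n\lambda>0$, the weights, mean and variance at $s$ are

$$a=(K+\lambda_nI)^{-1}k_s,\qquad \mu=a^\top z,\qquad \sigma^2=\|y\|^2-a^\top k_s. \tag{1}$$

As in [6], $\beta\ge0$ is chosen so that, with probability at least $1-\delta_1$,

$$|\dot C(s)-\mu|\le\beta\sigma\quad\text{for all } s\in\mathcal X\times\mathcal U. \tag{2}$$

For example, suppose $\dot C$ has RKHS norm at most $B$ and the noise is a martingale difference sequence bounded by $\sqrt{\lambda_n}$. Then [11, Theorem 6] gives (2) with $\beta^2=2B^2+300\gamma_{n+1}\log^3((n+1)/\delta_1)$. Here $\gamma_{n+1}$ is the maximum information gain, which does not depend on $\dot C$. Both here and in [6], the RKHS and noise hypotheses enter only through (2).

### 2.3 Random Features Approximation

Let $\psi_j(x)\in\mathbb R^D$ list the pairs $\sqrt{2/D}\,(\sin\omega^\top x,\cos\omega^\top x)$ for $D/2$ independent draws $\omega$ from the spectral measure of $k_j$. As in [6], $D$ is chosen so that, with probability at least $1-\delta_2$,

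$$|\psi_j(x)^\top\psi_j(x')-k_j(x,x')|\le\epsilon\quad\text{for all } j \text{ and } x,x'\in\mathcal X. \tag{3}$$

If $\mathcal X$ is compact with diameter $\ell$, $\sigma_p^2:=\mathbb E\|\omega\|^2<\infty$ and $\epsilon\le\sigma_p\ell$, the failure probability for one $j$ is at most $66(\sigma_p\ell/\epsilon)^2e^{-D\epsilon^2/(8(d+2))}$ [12, Proposition 1].

Let $\varphi(s)$ stack the vectors $y^j\psi_j(x)$, and let $\Phi$ have rows $\varphi(s_i)^\top$. The RF posterior is¹

$$\hat\mu=\varphi(s)^\top(\Phi^\top\Phi+\lambda_nI)^{-1}\Phi^\top z,\qquad \hat\sigma^2=\lambda_n\varphi(s)^\top(\Phi^\top\Phi+\lambda_nI)^{-1}\varphi(s).$$

We have $(\Phi^\top\Phi+\lambda_nI)^{-1}\Phi^\top=\Phi^\top(\Phi\Phi^\top+\lambda_nI)^{-1}$ and $\|\varphi(s)\|=\|y\|$. Hence these are exactly the formulas (1) for the kernel $\hat k(s,s')=\varphi(s)^\top\varphi(s')$. We define $\hat K$, $\hat k_s$ and $\hat a$ accordingly.

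¹ The text of [6] writes the regularizer as both $\lambda_n^2$ and $\lambda_n$, omits the square on $\hat\sigma$, and leaves $\sigma_n$ undefined. We follow the conventions used in its proof.

## 3 Results on Random Features Confidence Intervals

Let $\sigma_{\max}=\|U\|$ and assume $\|k_s\|\le\sqrt n\,\kappa$. Proposition 1 of [6] asserts that, with probability $1-(\delta_1+\delta_2)$,

$$|\dot C(s)-\hat\mu|\le\beta\hat\sigma+\epsilon\big(\nu\|u\|+\iota\|u\|^2+\Delta\big), \tag{4}$$

with the printed constants

$$
\begin{gathered}
\nu=\tfrac{\sigma_{\max}}{\sqrt{n\lambda}}\Big(\sigma_n+\tfrac{2\beta\kappa}{\sqrt n}+2\beta\epsilon\Big),\qquad
\iota=\tfrac{\beta\epsilon\sigma_{\max}^2}{n\lambda},\qquad
\Delta=\beta\Delta_\sigma+(\beta\kappa+\sqrt n\sigma_n)\Delta_\mu,\\
\Delta_\mu=\tfrac1{\lambda\sqrt n}\Big[1+\tfrac{\kappa\sigma_{\max}}{n\sqrt{n\lambda}}+\tfrac{\kappa}{\sqrt{n\lambda}}\Big],\qquad
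\Delta_\sigma=1+\epsilon+\tfrac\kappa{\sqrt{n\lambda}}.
\end{gathered}\tag{5}
$$

This statement is false (Section 3.2). The calculation behind (5) needs three corrections.

- It substitutes $\kappa$ for $\|k_s\|$, while the hypothesis only gives $\sqrt n\,\kappa$.
- It bounds $|k-\hat k|$ by $\epsilon(1+u^\top u')$, which can be negative. The valid bound $\epsilon(1+|u|^\top|u'|)$ replaces $\sigma_{\max}$ by $\sigma_+:=\||U|\|$. The two agree when $m=1$, and always $\sigma_+\le\sqrt m\,\sigma_{\max}$.
- Some factors change between the calculation and the statement. Each $\sqrt{n\lambda}$ should be $\sqrt n\,\lambda$, the singular value in $\Delta_\mu$ should be squared, and $\epsilon$ in $\Delta_\sigma$ should be $\epsilon/\lambda$.

The proof also uses $|\sigma-\hat\sigma|\le|\sigma^2-\hat\sigma^2|$, which fails when $\sigma\ne\hat\sigma$ and $\sigma+\hat\sigma<1$. Our argument closes this gap with no further change to the constants.

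### 3.1 Error Bounds

Define

$$\tau:=\frac{\sigma_+}{\sqrt n},\qquad q:=1+\tau\|u\|,\qquad b:=\frac{\kappa(1+\tau^2)}{\lambda},\qquad \theta:=\min\Big\{\sqrt\lambda,\ \frac{\kappa+\epsilon q}{\|y\|}\Big\}.$$

**Proposition 1.** *On the event (3), every query with $\|k_s\|\le\sqrt n\,\kappa$ satisfies*

$$|\mu-\hat\mu|\le\frac{\epsilon\sigma_n}{\lambda}(q+b),\qquad |\sigma-\hat\sigma|\le\frac{\epsilon\theta}{\lambda}(q+b). \tag{6}$$

*Consequently, with probability at least $1-(\delta_1+\delta_2)$, all such queries satisfy*

$$|\dot C(s)-\hat\mu|\le\beta\hat\sigma+\frac\epsilon\lambda(\sigma_n+\beta\theta)(q+b). \tag{7}$$

The next statement is the proposition of [6] with exactly the corrections listed above.

**Corollary 2.** *With probability at least $1-(\delta_1+\delta_2)$, inequality (4) holds for all queries with $\|k_s\|\le\sqrt n\,\kappa$, where*

$$
\begin{gathered}
\nu=\tfrac{\sigma_+}{\sqrt n\,\lambda}(\sigma_n+2\beta\kappa+2\beta\epsilon),\qquad
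\iota=\tfrac{\beta\epsilon\sigma_+^2}{n\lambda},\qquad
\Delta=\beta\Delta_\sigma+\sqrt n(\beta\kappa+\sigma_n)\Delta_\mu,\\
\Delta_\mu=\tfrac1{\lambda\sqrt n}\Big[1+\tfrac{\kappa\sigma_+^2}{n\lambda}+\tfrac\kappa\lambda\Big],\qquad
\Delta_\sigma=1+\tfrac{\epsilon+\kappa}{\lambda}.
\end{gathered}
$$

Both proofs are in Appendix A. The lost factor $\sqrt n$ can also be confined to $\Delta$. With $\rho=\sqrt{1+\tau^2}$ we have $q\le\rho\|y\|$, so $\theta(q+b)\le\kappa\rho+\epsilon q^2+(\kappa+\epsilon\rho)b$. Then (7) takes the form (4) with the same $\iota$ and no $\kappa$ term in $\nu$.

For control, it is more convenient to use $\theta\le\sqrt\lambda$, which eliminates the quadratic term:

$$u^*(x)=\arg\min_{u\in\mathcal U}\|u\|^2\quad\text{s.t.}\quad \hat\mu+\beta\hat\sigma+\frac\epsilon\lambda(\sigma_n+\beta\sqrt\lambda)(1+b+\tau\|u\|)+\alpha(C(x))\le0 .$$

Here $\kappa$ is chosen to be valid throughout $\mathcal U$. Since $\hat\mu$ is affine in $u$ and $\hat\sigma$ is the norm of an affine function, this is a second-order cone program when $\mathcal U$ is a ball or a polytope.

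### 3.2 Examples

**The printed constants fail.** The idea is to choose an actuation term that the features cannot fit, so that the regression attributes part of it to the drift.

Take $d=m=\lambda=1$, $\epsilon=1/4$, and any $\delta_1,\delta_2>0$ with $\delta_1+\delta_2<1$. Let $\mathcal X=\{0,\dots,N\}$, $\mathcal U=[-N,N]$, $k_1\equiv1$ and $k_2(x,x')=e^{-2(x-x')^2}$. The features reproduce $k_1$ exactly, and $D=O(\log N)$ suffices for (3). The value $\kappa=1+N^2$ is valid for every query.

For signs $\eta_1,\dots,\eta_N$, let $h$ be the minimum norm function in the RKHS of $k_2$ with $h(j)=\eta_j$. The Gram matrix of these $N$ sites has off-diagonal row sums below $1/2$, so $\|h\|_{k_2}^2\le2N$. Take $\dot x=Th(x)u$ and $C(x)=x$. We may use $B=T\sqrt{2N}$, so the value of $\beta$ in Section 2.2 is at most $2T\sqrt N+c$, with $c$ independent of $T$.

Sample each site $j\ge1$ exactly $n/N$ times with input $N\eta_j$ and no noise. Then $z=TN\mathbf 1$, $\sigma_n=TN$ and $\sigma_{\max}=N\sqrt n$. Query at $u=0$, where $\dot C(s)=0$, $\hat k_s=\mathbf 1$ and $\hat\sigma\le1$.

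*Right side of (4).* As $n\to\infty$ with $N$ fixed, the constants (5) satisfy $\sqrt n\,\Delta_\mu\to1$ and $\Delta_\sigma\to5/4$. For large $n$, the right side is therefore at most $2\beta+0.3\,TN$.

*Left side of (4).* Let $v\in\{\pm1\}^n$ list the signs of the inputs, and let $G=[\psi_2(x_i)^\top\psi_2(x_l)]_{i,l}$. Then $\hat K=\mathbf 1\mathbf 1^\top+N^2\operatorname{diag}(v)\,G\operatorname{diag}(v)$. Let $P$ be the orthogonal projection onto the range of $G$. The Sherman–Morrison formula gives

$$\hat\mu=TN\frac{t}{1+t},\qquad t:=v^\top(nI+N^2G)^{-1}v\ \ge\ 1-\frac{\|Pv\|^2}{n}.$$

For independent uniform signs $\eta_j$ we have $\|\mathbb E\,vv^\top\|=n/N$. Since $\operatorname{rank}P\le D$, it follows that $\mathbb E\|Pv\|^2\le Dn/N$. Fix signs for which this bound holds in expectation over the features alone. By Markov's inequality, with probability at least $1-2D/N$ we have $t\ge1/2$, and hence $\hat\mu\ge TN/3$.

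Choosing $N$, then $n$, then $T$ large gives $TN/3>2\beta+0.3\,TN$. Thus (4) with the constants (5) fails with probability arbitrarily close to one. Adding noise $\xi$ of any fixed distribution changes $\hat\mu$ and $\sigma_n$ by at most $\|\xi\|/\sqrt n$, which is negligible for large $T$. By continuity, $k_1$ can also be replaced by a sufficiently wide RBF kernel.

**The input dependence of the mean bound is sharp.** The proof of (6) applies to any positive semidefinite kernels $k_j,\hat k_j$ with unit diagonal and $|k_j-\hat k_j|\le\epsilon$. Within this class, the coefficient $\sigma_+/(\sqrt n\,\lambda)$ cannot be reduced.

Let $U$ have orthogonal columns with entries $\pm1$, so that $\sigma_+=\sqrt m\,\sigma_{\max}$ and $\tau=\sqrt m$. Let each $k_j$ have identity Gram matrix on $x,x_1,\dots,x_n$. Let $\hat k_j$ agree with it except that $\hat k_j(x,x_i)=\hat k_j(x_i,x)=\epsilon y_i^j$. This is positive semidefinite for $\epsilon\le n^{-1/2}$. Take $z=\mathbf 1$ and let $u$ be a positive multiple of $\mathbf 1$. Then $k_s=0$, $\hat k_s=\epsilon q\mathbf 1$ and

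$$\hat\mu-\mu=\frac{\epsilon q}{\lambda}\cdot\frac{n\lambda}{n\lambda+m+1}.$$

The ratio to the mean bound in (6), with $\kappa=0$, tends to one as $n\to\infty$.

## A Proof of the Error Bounds

Define $e:=\hat k_s-k_s$ and the residual

$$r:=(\hat K+\lambda_nI)(\hat a-a)=e-(\hat K-K)a.$$

Since $\hat a^\top r=\hat k_s^\top(\hat a-a)$, the formulas (1) give

$$\hat\mu-\mu=z^\top(\hat K+\lambda_nI)^{-1}r,\qquad \sigma^2-\hat\sigma^2=a^\top e+\hat a^\top r. \tag{8}$$

*Proof of Proposition 1.*

1. **Bounding the residual.** Let $Y=[\mathbf 1\ \ |U|]$. By (3), $|e|\le\epsilon Y|y|$ and $|\hat K-K|\le\epsilon YY^\top$ entrywise. We have $\|Y|y|\|\le\sqrt n\,q$, $\|YY^\top\|\le n(1+\tau^2)$ and $\|a\|\le\sqrt n\,\kappa/\lambda_n$. Therefore
$$\|e\|\le\epsilon\sqrt n\,q,\qquad \|r\|\le\epsilon\sqrt n\,(q+b).$$

2. **Bounding the weights.** Let $p=a^\top k_s=\|y\|^2-\sigma^2$. Cauchy–Schwarz in feature space gives $p^2\le\|y\|^2\,a^\top Ka$, so
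$$\lambda_n\|a\|^2=p-a^\top Ka\le p-\frac{p^2}{\|y\|^2}=\frac{p\,\sigma^2}{\|y\|^2}\le\frac{\theta^2\sigma^2}{\lambda}.$$
The last step uses $p\le\min\{\|y\|^2,\|k_s\|^2/\lambda_n\}$ and $\|k_s\|\le\sqrt n(\kappa+\epsilon q)$. By Step 1, $\hat k_s$ obeys the same norm bound, so the argument also applies to $\hat k$. Thus
$$\|a\|+\|\hat a\|\le\frac{\theta}{\sqrt n\,\lambda}(\sigma+\hat\sigma).$$

Substituting both steps into (8),

$$|\mu-\hat\mu|\le\frac{\|z\|\|r\|}{\lambda_n}\le\frac{\epsilon\sigma_n}\lambda(q+b),\qquad |\sigma^2-\hat\sigma^2|\le(\sigma+\hat\sigma)\frac{\epsilon\theta}\lambda(q+b).$$

Dividing the second inequality by $\sigma+\hat\sigma$ proves (6); if this sum is zero, there is nothing to prove. Events (2) and (3) hold together with probability at least $1-(\delta_1+\delta_2)$, and then

$$|\dot C(s)-\hat\mu|\le\beta\hat\sigma+\beta(\sigma-\hat\sigma)+|\mu-\hat\mu|. \tag{9}$$

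This gives (7). ∎

*Proof of Corollary 2.* Collecting terms in the corrected constants,

$$\epsilon\big(\nu\|u\|+\iota\|u\|^2+\Delta\big)=\frac{\epsilon\sigma_n}{\lambda}(q+b)+\beta V+\beta\epsilon,\qquad V:=\frac\epsilon\lambda\big(2\kappa q+\epsilon q^2+\kappa b\big).$$

By (6) and (9), it suffices to show $\sigma-\hat\sigma\le V$. Note that $\|y\|\ge1$. If $\epsilon b\le\kappa$, then (6) gives $\sigma-\hat\sigma\le\frac\epsilon\lambda(\kappa+\epsilon q)(q+b)\le V$. If $\epsilon b>\kappa$, the trivial bound suffices:

$$\sigma-\hat\sigma\le\|y\|-\hat\sigma\le\|y\|^2-\hat\sigma^2\le\frac{\|\hat k_s\|^2}{\lambda_n}\le\frac{(\kappa+\epsilon q)^2}\lambda\le V.\qquad∎$$
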